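# COUNTING THE LOWER BOUNDARY MODELS OF F-TEST CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The lower boundary models (LBMs) of a variable selection confidence set are the minimal regression models that survive an F-test against the full model. We ask how many there are when the number of predictors, $p$, is large. We consider normal linear regression with $p/n$ bounded away from one, $o(\sqrt p)$ non-zero coefficients, and a design with bounded condition number. With probability tending to one, the number of LBMs is either one or larger than $\exp(p^{1/4})$, whatever the sizes of the coefficients. When the true model is rejected, an event of probability $\alpha$, the logarithm of this number is at least of order $p^{3/4}$ on every such design. If all true terms are detected, orthogonal designs attain this order, and we find the limit law. For independent normal predictors the corresponding order is $p^{3/4}+p^2/n$, so chance correlations among the predictors govern the count once $n=o(p^{5/4})$.

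*Key words and phrases:* Confidence set, linear regression, lower boundary model, multiple-explanation index, variable selection.

## 1. Introduction

When several regression models fit the same data, an analyst may wish to list all those that cannot be simplified further. A short list can be discussed with a scientist, one model at a time. A very long list can only be summarized, and its length may say little about the phenomenon under study. It is therefore useful to know which lengths can occur.

Ferrari and Yang (2015) made this list precise. Their exact confidence set (ECS) consists of the models that an F-test against the full model does not reject. Its minimal elements are the lower boundary models (LBMs), and the logarithm of their number is the multiple-explanation index (MEI). They interpreted four cases, in which the number of LBMs is one, small, moderate, or large. They also showed that, if all true terms are detected, the true model is the only LBM with probability tending to $1-\alpha$. This leaves open what the boundary looks like with the remaining probability $\alpha$, or when some term is not detected.

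This paper studies these cases for large $p$, sparse coefficients, and well-conditioned designs. We find that the two middle cases disappear: the boundary is a single model, or it has more than $\exp(p^{1/4})$ members. The main step is a lower bound valid on every such design. If a sparse model with non-centrality at most a small multiple of $p$ fails its test by an amount $T$, then the MEI is at least a constant times $\sqrt{pT}$. The reason is that noise variables can repair the failure in very many ways. When the true model is rejected, $T$ is of order $\sqrt p$, and the bound is of order $p^{3/4}$.

With all true terms detected, this order is exact for orthogonal predictors. It need not be exact for independent normal predictors, although their sample correlations are only of size $n^{-1/2}$. These correlations add a term of order $p^2/n$. In particular, when $p$ is proportional to $n$, a chance rejection of the true model turns one LBM into exponentially many.

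Section 2 gives the results for general designs, and Section 3 treats normal and orthogonal predictors. Related work is discussed in Section 4, and Section 5 has some closing remarks. All proofs are in the Appendix.

## 2. A Gap in the Number of Lower Boundary Models

### 2.1. Setup

Let $Y\sim N(\beta_0\mathbf 1+X\beta,\sigma^2I_n)$, where $X$ has $p$ columns. The F-tests are invariant to scale, so we take $\sigma=1$ and let the columns of $X$ be centered and of unit length. Thus $\beta_j$ is measured on the scale of a t-statistic. A model is a set $\gamma\subseteq\{1,\dots,p\}$, always fitted with an intercept. The full model is $\gamma_f$, the true model is $\gamma^*=\{j:\beta_j\ne0\}$, and $p_0=|\gamma^*|$. Put

$$\nu=n-p-1,\quad \hat\sigma^2=RSS_{\gamma_f}/\nu,\quad Q(\gamma)=RSS_\gamma-RSS_{\gamma_f},\quad d_\gamma=p-|\gamma|.$$

Then $Q(\gamma)$ is chi-square with $d_\gamma$ degrees of freedom and a non-centrality parameter that we denote by $\delta_\gamma$.

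Fix $0<\alpha<1$. Let $q(d)=d\,F_{d,\nu}(\alpha)$, where $F_{d,\nu}(\alpha)$ is the upper $\alpha$ quantile, and let $q(0)=0$. The *excess* of $\gamma$ is

$$T(\gamma)=Q(\gamma)-\hat\sigma^2q(d_\gamma).$$

The ECS is $\widehat\Gamma=\{\gamma:T(\gamma)\le0\}$, and we call its members *accepted*. An LBM is an accepted model with no accepted proper submodel. We write $\mathcal L$ for the set of LBMs and $MEI=\log|\mathcal L|$.

All quantities may depend on $n$, and "whp" means with probability tending to one as $n\to\infty$. We use two conditions, in which $K\ge1$ is fixed.

**(A1)** $p\to\infty$, $p\le K\nu$, and $p_0=o(\sqrt p)$.

**(A2)** The eigenvalues of $X'X$ lie in $[1/K,K]$.

The ECS *detects all true terms* if whp every accepted model contains $\gamma^*$. Under these conditions, it is enough that $\beta_j^2\ge3Kp$ for all $j\in\gamma^*$ (see Section A.4).

### 2.2. Either one or very many

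**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon_n\to0$ be any positive sequence.*

*(i) Whatever the sizes of the non-zero coefficients,*

$$P\left(0<MEI\le\varepsilon_n\sqrt{p/(1+p_0)}\right)\to0 .$$

*In particular, $P(1<|\mathcal L|\le\exp(p^{1/4}))\to0$.*

*(ii) There is $a_0>0$, depending only on $K$, such that if no $\beta_j^2$ lies in $(a_0p,\,3Kp)$, then*

$$P(0<MEI\le\varepsilon_np^{3/4})\to0 .$$

The exponent in (ii) cannot be increased, by Theorem 4 below. The window excluded in (ii) contains the coefficients that are close to being detectable.

Condition (A2) cannot be dropped. Suppose that the only true predictor is $x_1$, with a very large coefficient, that $x_2$ is a close enough copy of $x_1$, and that the other predictors are orthogonal to both. Then $\mathcal L=\{\{1\},\{2\}\}$ with probability tending to $1-\alpha$.

### 2.3. The effect of one rejected model

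Theorem 1 rests on the following bound. We write $x_+=\max(x,0)$.

**Theorem 2.** *Assume (A1) and (A2). There are $a,c>0$, depending only on $K$, such that for any nonrandom model $\gamma$ with $|\gamma|=o(\sqrt p)$ and $\delta_\gamma\le ap$, whp*

$$MEI\ \ge\ c\sqrt{p\,T(\gamma)_+}\,.$$

The predictors need not be close to orthogonal, and no detectability is required. Taking $\gamma=\gamma^*$ and $\gamma=\gamma^*\setminus\{j\}$, and using Lemma 1(b) of the Appendix, gives two consequences.

**Corollary 1.** *Assume (A1) and (A2).*

*(i) For any $\varepsilon_n\to0$, $P(MEI\ge\varepsilon_np^{3/4}\mid\gamma^*\notin\widehat\Gamma)\to1$.*

*(ii) If some $j$ has $\beta_j^2/\sqrt p\to\infty$ and $\beta_j^2\le ap$, then whp $MEI\ge c|\beta_j|\sqrt{p/(2K)}$.*

Thus a single true predictor with a t-statistic equal to a small multiple of $\sqrt p$ forces exponentially many LBMs, even though it is overwhelmingly significant.

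The idea of the proof is simplest for orthogonal predictors. Adding a variable with standardized score $z_j$ lowers the excess by about $z_j^2-1$. Roughly $pw$ variables have $z_j^2-1$ positive and of order $w$. Together they remove an excess of order $pw^2$, and exponentially many subsets of them do comparably well. Setting $pw^2\approx T$ gives $pw\approx\sqrt{pT}$.

With correlated predictors, interactions can be far larger than $w$, and this argument fails. We instead construct, for each typical set of variables, its own small box of scores on which the set is accepted and its small subsets are not. A comparison argument then shows that these set-dependent boxes are hit at least as easily as a common box would be.

## 3. The Order of the Multiple-Explanation Index

### 3.1. Independent normal predictors

Suppose that, before centering and scaling, the entries of $X$ are independent $N(0,1)$. The coefficients on this original scale are nonrandom, and the model of Section 2.1 holds given $X$.

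**Theorem 3.** *Assume (A1). There are $a,c,C>0$, depending only on $K$, with the following property. Let $\gamma$ be nonrandom with $|\gamma|=o(\sqrt p)$, and suppose that whp $\delta_\gamma\le ap$ and every accepted model contains $\gamma$. Then whp either $T(\gamma)\le0$ and $\mathcal L=\{\gamma\}$, or $T(\gamma)>0$ and*

$$c\ \le\ \frac{MEI}{\sqrt{p\,T(\gamma)}+p^2/n}\ \le\ C .$$

*In particular, if the ECS detects all true terms then, given $\gamma^*\notin\widehat\Gamma$, the MEI is of exact order $p^{3/4}+p^2/n$ in probability.*

The two terms exchange dominance at $n=p^{5/4}$. The second comes from suppression. A group of noise variables, each with $|z_j|<1$, can be useless in small subsets and yet repair the test jointly through its chance correlations.

### 3.2. Orthogonal predictors

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\zeta_\alpha=\Phi^{-1}(1-\alpha)$.

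**Theorem 4.** *Assume (A1), $X'X=I$, and $p/n\to\kappa\in[0,1)$. If the ECS detects all true terms, then*

$$\frac{MEI}{p^{3/4}}\ \xrightarrow{d}\ \pi\Big(\frac{\phi(1)}3\Big)^{1/2}\Big(\frac2{1-\kappa}\Big)^{1/4}(Z-\zeta_\alpha)_+^{1/2},\qquad Z\sim N(0,1).$$

The atom at zero has mass $1-\alpha$, in agreement with Corollary 2 of Ferrari and Yang (2015). The rest of the law describes the event that their corollary leaves out. By Corollary 1(i), no design satisfying (A2) has an index of smaller order on this event.

## 4. Comparison with Earlier Work

Minimal adequate subsets of predictors were considered by Aitkin (1974), with a simultaneous critical value. Other confidence sets of models are studied by Hansen, Lunde and Nason (2011) and by Lewis and Battey (2023).

The work closest to ours is that of Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019). The latter paper corrects the sufficient condition for detectability in the former, and shows that its new condition cannot generally be weakened in order. It does not count LBMs. Zheng, Ferrari, Zhang and Baird (2019) and De Bortoli et al. (2026) use the number of LBMs as a measure of uncertainty in generalized linear and time series models, and estimate it by simulation. To our knowledge, the earlier theory for this number consists of uniqueness under detectability and the worst-case bound $\binom p{\lfloor p/2\rfloor}$.

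Several tools in the proofs are borrowed.

- The comparison in Lemma 2 is the replacement argument of McDiarmid (1980).
- The signs in Lemma 3 are chosen as in Bang (1951). The resulting cut condition is the one that Deng and Papadimitriou (1994) found for the core of a graph game.
- The moment bound in Lemma 4 follows Bourgain and Tzafriri (1987) and Rudelson and Vershynin (2007).
- Theorem 3 uses the rounding of Goemans and Williamson (1995).
- Theorem 4 is a random analogue of the asymptotics for partitions into distinct parts (Hardy and Ramanujan (1918)), proved by independent sampling as in Fristedt (1993).

## 5. Concluding Remarks

Under (A1) and (A2), the LBMs can whp be listed in polynomial time only if there is just one of them. A very large MEI also need not reflect competing scientific explanations, since it arises with orthogonal predictors and pure noise. These conclusions are asymptotic. They do not conflict with the short lists in the simulations of Ferrari and Yang (2015), where $p\le12$ and half of the coefficients are non-zero.

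Two questions remain. We have not shown that the gap is of order $p^{3/4}$ when some $\beta_j^2$ lies in $(a_0p,3Kp)$; there we have only Theorem 1(i). We also have matching upper bounds only for normal and orthogonal predictors.

## Appendix: Proofs

Unnumbered constants $c,C$ depend only on $K$ and may change from line to line. Terms $O(\cdot)$ may also depend on $\alpha$. Inequalities are for large $n$. A statement holds *whp on* $\mathcal A$ if the probability that $\mathcal A$ occurs and the statement fails tends to zero. For a matrix, $\|\cdot\|$ is the operator norm, and a subscript $U$ denotes a principal submatrix.

### A.1. Preliminaries

Fix $\gamma$ with $|\gamma|=o(\sqrt p)$. Write $m=d_\gamma$, $T=T(\gamma)$, and $s(d)=\{2d(1+d/\nu)\}^{1/2}$.

**Lemma 1.** *(a) The function $q$ is nondecreasing, $\max_{d\le p}|q(d)-d|=O(\sqrt p)$, and $q(d)=d+\zeta_\alpha s(d)+O(1)$ uniformly for $p/4\le d\le p$.*

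*(b) If $\delta_\gamma\le p$, then $T$ is asymptotically normal, with mean $\delta_\gamma-\zeta_\alpha s(m)+O(1)$ and variance $2m+4\delta_\gamma+2q(m)^2/\nu\asymp p$.*

*Proof.* The number $q(d)$ is the upper $\alpha$ quantile of $\chi^2_d/\hat\sigma^2$, with independent numerator and denominator. This gives monotonicity, and Chebyshev's inequality gives the second claim.

For $x=q(d)$ and $d\ge p/4$, the variable $\chi_d^2-x\hat\sigma^2$ is a sum of $d+\nu$ independent terms. Its variance is $2d+2x^2/\nu\asymp p$, and the centered absolute third moments of its terms sum to $O(p)$. By the Berry–Esseen theorem,

$$1-\alpha=\Phi\{(x-d)/(2d+2x^2/\nu)^{1/2}\}+O(p^{-1/2}).$$

Since $x=d+O(\sqrt p)$, the expansion follows. The same theorem gives (b), on spreading the non-centrality equally over the $m$ squares. ∎

Let $r(k)=(1+k/\sqrt p)\log p$ and $\mathcal E=\{|\hat\sigma^2-1|\le(p^{-1}\log p)^{1/2}\}$, so that $P(\mathcal E)\to1$. On $\mathcal E$, for all integers $k$ with $0\le m-k\le p$,

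$$|\hat\sigma^2\{q(m)-q(m-k)\}-k|\le r(|k|). \tag{A.1}$$

For $m-k\ge p/4$ this follows from the expansion of $q$ and $s'(d)=O(p^{-1/2})$. Otherwise $k\ge p/2$, and the bound $|q(d)-d|=O(\sqrt p)$ suffices.

Regress the columns outside $\gamma$ on those in $\gamma$, and scale the residuals to unit length to get $\tilde X$. Put

$$R=\tilde X'\tilde X,\qquad W=R-I,\qquad z=\tilde X'Y.$$

Under (A2), $R$ is a rescaled Schur complement with eigenvalues in $[1/K,K^2]$. Also $z\sim N(\mu,R)$, with $\mu'R^{-1}\mu=\delta_\gamma$. For $U\subseteq\gamma^c$ define

$$G(U)=z_U'R_U^{-1}z_U-|U|=Q(\gamma)-Q(\gamma\cup U)-|U|.$$

By (A.1), on $\mathcal E$,

$$|T(\gamma\cup U)-T+G(U)|\le r(|U|). \tag{A.2}$$

Any model $\gamma'$ with $\gamma'\setminus\gamma=U$ has $Q(\gamma')\ge Q(\gamma\cup U)$ and $d_{\gamma'}\le m-|U|+|\gamma|$. Hence, uniformly in $\gamma'$,

$$T(\gamma')\ge T-G(U)-r(|U|)-o(\sqrt p). \tag{A.3}$$

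Call a nonrandom sequence $t$ *admissible* if $\liminf t/\sqrt p>0$ and $t\le4ap$, and let $\mathcal A_t=\mathcal E\cap\{t/2\le T\le t\}$. Suppose that $\delta_\gamma\le ap$. By Lemma 1(b), for each $\varepsilon>0$ a bounded number of events $\mathcal A_t$ cover $\{T>0\}$ up to probability $\varepsilon+o(1)$. (Use dyadic multiples of $\max(\sqrt p,\delta_\gamma)$.) It therefore suffices to prove Theorems 2 and 3 whp on each $\mathcal A_t$, with constants that do not depend on $t$.

### A.2. Three lemmas

Assume (A1) and (A2). Let $V$ contain each index of $\gamma^c$ independently with probability $\rho$, independently of the data. Put $f_0=\sqrt K\phi(8\sqrt K)$.

**Lemma 2.** *Suppose that $\delta_\gamma\le p/K^2$. Let $\mathcal S$ be a nonrandom family of subsets of $\gamma^c$. Let each $S\in\mathcal S$ carry a box $B_S\subseteq[-2,2]^S$ with sides of length $w$, and let $\rho\le f_0w/2$. Suppose that:*

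*(a) whp $V\cap J$ contains a member of $\mathcal S$, uniformly in $J\subseteq\gamma^c$ with $|J|\ge p/2$;*

*(b) on an event $\mathcal A$, if $S\in\mathcal S$ and $z_S\in B_S$, then $\gamma\cup S$ is accepted and each of its accepted submodels has at least $\ell$ indices outside $\gamma$.*

*Then $|\mathcal L|\ge2^{\ell-1}$ whp on $\mathcal A$.*

*Proof.* Write $z=z^\circ+K^{-1/2}g$, with independent $z^\circ\sim N(\mu,R-I/K)$ and $g\sim N(0,I)$. We have $\|\mu\|^2\le p$, while $\|z^\circ-\mu\|^2$ has mean at most $p$ and variance at most $2K^4p$. So whp $\|z^\circ\|\le3\sqrt p$, in which case $J=\{j:|z_j^\circ|\le6\}$ has at least $p/2$ elements. Condition on such a $z^\circ$. The $z_j$, $j\in J$, are now independent, with densities at least $f_0$ on $[-2,2]$.

Let $H$ be an independent, uniformly random subset of $\gamma^c$. For $S\in\mathcal S$ with $S\subseteq J$, say that $j\in S$ *passes its test for $S$* if $j\in H$ and $z_j$ lies in the $j$th side of $B_S$. Each test is passed with probability at least $\rho$, and tests of different indices are independent. Call $S$ *open* if all its indices pass.

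Now replace, one index $j$ at a time, all tests of $j$ by the single test "$j\in V$". This cannot increase the probability that some set is open. To see this, condition on the outcomes at the other indices.

- If a set not containing $j$ is open, the probability is one before and after the replacement.
- If not, but some set containing $j$ passes all its other tests, the probability is at least $\rho$ before and exactly $\rho$ after.
- Otherwise it is zero before and after.

By (a), it follows that whp $H$ contains some $S\in\mathcal S$ with $z_S\in B_S$. Hence whp the conditional probability of this event, given the data, is at least $1/2$.

Every accepted model contains an LBM. So on $\mathcal A$, with conditional probability at least $1/2$, $\gamma\cup H$ contains an LBM with at least $\ell$ indices outside $\gamma$. Any one such LBM lies in $\gamma\cup H$ with probability at most $2^{-\ell}$. Thus $|\mathcal L|2^{-\ell}\ge1/2$. ∎

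For $S\subseteq\gamma^c$, let $\Delta(S)=\max_{\|v\|_\infty\le1}\|W_Sv\|^2$. This is nondecreasing in $S$.

**Lemma 3.** *Let $|S|=k$, $0<w\le1/4$, and $b_S=8K\Delta(S)+20w^2k$. There is a box $B_S\subseteq[-2,2]^S$, with sides of length $w$, such that $z_S\in B_S$ implies*

$$G(S)\ge2wk-b_S,\qquad G(U)\le4w|U|+b_S\quad\text{for all }U\subseteq S.$$

*Proof.* Write $\Delta=\Delta(S)$, and pad subvectors with zeros. Choose $\xi\in\{-1,1\}^S$ to minimize $\xi'W_S\xi$. Changing the signs of predictors affects neither $G$ nor $\Delta$, so we may take $\xi=\mathbf1$. Flipping the signs in $U$ cannot lower the quadratic form, and hence

$$\mathbf1_U'W_S\mathbf1_{S\setminus U}\le0\quad\text{for all }U\subseteq S. \tag{A.4}$$

Let $h=W_S\mathbf1$, and let $\bar h_j$ be $h_j$ truncated to $[-1,1]$. Then $\sum|h_j-\bar h_j|\le\|h\|^2\le\Delta$. Define $B_S$ by

$$z_j=1+u_j,\qquad u_j-\bar h_j/2\in[w,2w].$$

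On this box $\|u\|_\infty\le1$ and $\|u\|^2\le\Delta/2+8w^2k$.

We have $R_U^{-1}=I-W_U+W_UR_U^{-1}W_U$, and the last term contributes between $0$ and $4K\Delta$ to $G(U)$. Expanding the other two terms gives

$$\|z_U\|^2-|U|-z_U'W_Sz_U=\sum_{j\in U}(2u_j-h_j)+\mathbf1_U'W_S\mathbf1_{S\setminus U}+\|u_U\|^2-u_U'W_S(2\cdot\mathbf1_U+u_U).$$

The final term is at most $3\|u\|\sqrt\Delta\le\frac32(\|u\|^2+\Delta)$ in absolute value. Therefore

$$\Big|G(U)-\sum_{j\in U}(2u_j-\bar h_j)-\mathbf1_U'W_S\mathbf1_{S\setminus U}\Big|\le\tfrac52\Delta+\tfrac52\|u\|^2+4K\Delta\le b_S .$$

Each $2u_j-\bar h_j$ lies in $[2w,4w]$. The term in (A.4) is nonpositive, and it vanishes for $U=S$. ∎

**Lemma 4.** *Suppose that $\rho p\to\infty$. Uniformly in $J\subseteq\gamma^c$ with $|J|\ge p/2$, whp $V\cap J$ contains a set $S$ with $|S|=\lfloor\rho p/8\rfloor$ and $\Delta(S)\le576K^4\rho^2p$.*

*Proof.* Let $\Pi_A$ be the coordinate projection on $A$, and let $\|\cdot\|_*$ be the operator norm from $\ell_\infty$ to $\ell_2$. Since $W$ has zero diagonal, $W=4\mathbb E(\Pi_AW\Pi_{A^c})$ for a uniformly random set $A$. Given $A$, the sets $V\cap A$ and $V\setminus A$ are independent. Passing to a submatrix does not increase $\|\cdot\|_*$. So, for an independent copy $V'$ of $V$,

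$$\mathbb E\Delta(V)^{1/2}\le4\,\mathbb E\|\Pi_{V'}W\Pi_V\|_*=4\,\mathbb E\max_{\|v\|\le1}\sum_{j\in V}|v'g_j|,$$

where the $g_j$ are the columns of $\Pi_{V'}W$.

Condition on $V'$, and let $\xi_j$ be independent random signs. Symmetrization and the contraction principle (Boucheron, Lugosi and Massart (2013, Chapter 11)) bound the conditional mean of the maximum by

$$\rho\max_{\|v\|\le1}\sum_j|v'g_j|+2\,\mathbb E\Big\|\sum_{j\in V}\xi_jg_j\Big\|\le\rho K^2\sqrt p+2\Big(\rho\sum_j\|g_j\|^2\Big)^{1/2}.$$

Here we used $\|W\|\le K^2$. Since $\mathbb E\sum\|g_j\|^2\le\rho K^4p$, we get $\mathbb E\Delta(V)^{1/2}\le12K^2\rho\sqrt p$.

Call $S$ *good* if $\Delta(S)\le576K^4\rho^2p$. By Markov's inequality, $V$ is good with probability at least $1/2$, and subsets of good sets are good. Let $N$ be the largest size of a good subset of $V\cap J$. Then $P(N\ge\rho p/4)\ge1/3$.

Deleting an index lowers $N$ by at most one, and does so only if the index lies in a given largest good subset. The Efron–Stein inequality thus gives $\mathrm{Var}\,N\le\mathbb EN\le\rho p$. Two applications of Chebyshev's inequality yield $\mathbb EN\ge\rho p/4-\sqrt{3\rho p}$ and then $P(N<\rho p/8)\to0$. ∎

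### A.3. Proof of Theorem 2

Let $t$ be admissible. For a constant $0<\theta\le f_0/2$, put

$$w=\{8t/(\theta p)\}^{1/2},\qquad\rho=\theta w,\qquad k=\lfloor\rho p/8\rfloor .$$

Then $wk\le t$ and $wk/t\to1$. Also $\liminf wp^{1/4}>0$, so $r(k)=o(t)$.

Let $\mathcal S$ consist of the good sets of size $k$, with the boxes of Lemma 3. For these sets $b_S\le C\theta t+20wt$, and $w\le(32a/\theta)^{1/2}$. Choose first $\theta$, and then $a\le K^{-2}$, so small that $w\le1/4$ and $b_S\le t/8$.

Condition (a) of Lemma 2 holds by Lemma 4. To check (b), work on $\mathcal A_t$ and let $z_S\in B_S$. By (A.2),

$$T(\gamma\cup S)\le t-2wk+t/8+o(t)<0.$$

If $\gamma'\subseteq\gamma\cup S$ is accepted and $U=\gamma'\setminus\gamma$, then (A.3) gives

$$0\ge t/2-4w|U|-t/8-o(t).$$

Hence $|U|\ge t/(12w)=(\theta pt/8)^{1/2}/12$. Lemma 2 now gives $MEI\ge c\sqrt{pt}\ge c\sqrt{pT}$ whp on $\mathcal A_t$. ∎

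### A.4. Proof of Theorem 1

Take $a$ from Theorem 2 and put $a_0=a/(2K)$. Let

$$\gamma_0=\{j:\beta_j^2>a_0p\},\qquad\gamma_1=\{j:\beta_j^2\ge3Kp\},$$

and let $\hat\beta$ be the least squares estimate in the full model. By (A2), every model $\gamma$ satisfies

$$\|\beta_{\gamma^c}\|^2/K\le\delta_\gamma\le K\|\beta_{\gamma^c}\|^2,\qquad Q(\gamma)\ge\|\hat\beta_{\gamma^c}\|^2/K.$$

Whp, $\max_j|\hat\beta_j-\beta_j|=o(\sqrt p)$ and $\hat\sigma^2q(p)\le2p$. Thus whp every accepted model contains $\gamma_1$. By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case 1: $\sum_{j\notin\gamma_0}\beta_j^2>2a_0p$.* Adding indices one at a time, we find $D\subseteq\gamma^*\setminus\gamma_0$ with $a_0p<\|\beta_D\|^2\le2a_0p$. The model $\gamma^*\setminus D$ has non-centrality in $[a_0p/K,ap]$. By Lemma 1(b) and Theorem 2, whp $MEI\ge cp$, which proves both parts.

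*Case 2: $\sum_{j\notin\gamma_0}\beta_j^2\le2a_0p$.* Now $\delta_{\gamma_0}\le ap$. By Lemma 1(b) and Theorem 2,

$$P\{T(\gamma_0)>0,\ MEI\le\varepsilon_np^{3/4}\}\to0 .$$

If $\gamma_0$ is accepted and lies in every accepted model, then $MEI=0$. Under the assumption of (ii) we have $\gamma_0=\gamma_1$, so (ii) is proved.

For (i), let $\mathcal U$ be the family of models that contain $\gamma_1$ but omit an element of $\gamma_0$. It remains to treat the event that some member of $\mathcal U$ is accepted. We may assume that $\mathcal U$ is nonempty and, enlarging $\varepsilon_n$, that $\varepsilon_n\ge p^{-1/4}$.

*Step 1: accepted models that omit an element of $\gamma_0$ are large.* Such models have $\delta_\gamma\ge a_1p$, where $a_1=a_0/K$. Lemma 8.1 of Birgé (2001) states that

$$P\{\chi^2_d(\delta)\le d+\delta-2\sqrt{(d+2\delta)x}\}\le e^{-x}.$$

By stochastic monotonicity in $\delta$, this gives $P\{Q(\gamma)\le d_\gamma+a_1p/2\}\le\exp(-a_1^2p/48)$. On $\mathcal E$, $\hat\sigma^2q(d)\le d+o(p)$ uniformly in $d$. There are at most $(e/a_2)^{a_2p}$ models of size at most $a_2p$. So, for a small constant $a_2>0$, whp every accepted model that omits an element of $\gamma_0$ has more than $a_2p$ indices.

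*Step 2: acceptance occurs with room to spare.* Project $Y$ on the orthogonal complement of the columns in $\gamma_1$, within the column space of $X$. In orthonormal coordinates, this gives a normal vector $y$ with identity covariance and dimension at most $p$. It is independent of $\hat\sigma$, and $\|\mathbb Ey\|^2=\delta_{\gamma_1}\le3K^2p_0p$. The statistic

$$\Lambda=\min_{\gamma\in\mathcal U}\frac{Q(\gamma)}{\hat\sigma^2q(d_\gamma)}$$

is homogeneous of degree two in $y$.

For $0<\tau\le1/2$, the Kullback–Leibler divergence between the laws of $(1-\tau)^{-1/2}y$ and $y$ is at most $C\tau^2(p+\|\mathbb Ey\|^2)$. By Pinsker's inequality,

$$P(1-\tau<\Lambda\le1)=P(\Lambda\le1)-P\{\Lambda/(1-\tau)\le1\}\le C\tau\sqrt{p(1+p_0)} .$$

Take $\tau=\{\varepsilon_n/(p(1+p_0))\}^{1/2}$, so that this bound tends to zero and $\tau p\to\infty$. Then whp on $\{\Lambda\le1\}$, the minimizer $\hat\gamma$ satisfies

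$$T(\hat\gamma)\le-\tau Q(\hat\gamma)\le-M,\qquad M=\tau a_1p/2 .$$

*Step 3: deleting noise variables at random.* Let $b$ be the least squares estimate in $\hat\gamma$, padded with zeros. Whp on $\{\Lambda\le1\}$, we have $\|\hat\beta-b\|^2\le KQ(\hat\gamma)\le2Kp$ and $\|\hat\beta-\beta\|^2\le2Kp$. Hence $\sum_{j\notin\gamma^*}b_j^2\le8Kp$.

Deleting a set $D$ from $\hat\gamma$ raises $Q$ by at most $K\|b_D\|^2$, and does not lower the critical value. Delete each index of $\hat\gamma\setminus\gamma^*$ independently with probability $\omega=M/(16K^2p)$. By Markov's inequality, the remaining model is accepted with probability at least $1/2$, and it then contains an LBM.

This LBM omits an element of $\gamma_0$. By Step 1, it has more than $a_2p-p_0$ indices outside $\gamma^*$. Therefore $|\mathcal L|(1-\omega)^{a_2p-p_0}\ge1/2$, and

$$MEI\ge c\tau p=c\,\varepsilon_n^{1/2}\sqrt{p/(1+p_0)} .$$

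This exceeds $\varepsilon_n\sqrt{p/(1+p_0)}$ for large $n$. The last claim in (i) follows from $p_0=o(\sqrt p)$. ∎

### A.5. Proof of Theorem 3

The extreme singular values of an $(n-1)\times p$ standard normal matrix lie whp within $o(\sqrt n)$ of the interval $\sqrt n\pm\sqrt p$, and its column norms are uniformly $(1+o(1))\sqrt n$. So (A2) holds whp after enlarging $K$. Theorem 2 and Lemma 2 hold for every sequence of designs, and we apply them given $X$. Since $\delta_\gamma$ is a nonrandom multiple of a $\chi^2_{n-1-|\gamma|}$ variable, it equals $(1+o_P(1))\mathbb E\delta_\gamma$. The reduction to the events $\mathcal A_t$ thus remains valid.

Given the columns in $\gamma$, those of $\tilde X$ are independent and uniform on the unit sphere of a space of dimension $n-1-|\gamma|$. By Theorem 5.58 of Vershynin (2012), there is an absolute constant $C_0$ such that, for fixed $U$ and $x>0$,

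$$P\{\|W_U\|>C_0(y+y^2)\}\le2e^{-x},\qquad y=\{(|U|+x)/n\}^{1/2}. \tag{A.5}$$

The case $T\le0$ of the theorem is immediate, so fix an admissible $t$.

**Lower bound.** By Theorem 2, it suffices to show that $MEI\ge cp^2/n$. Put

$$k=\lfloor\theta p^2/n\rfloor,\qquad\eta=\sqrt{k/n},\qquad w=c_1\eta,\qquad\rho=4k/p .$$

The absolute constant $c_1$ is defined below, and $\theta$ is then taken small. Note that $\eta\le\sqrt\theta$ and $k\le\sqrt\theta\,p\eta$, so $\rho\le f_0w/2$ for small $\theta$.

If $t>wk$, then $pt\ge c_1k^2/\sqrt\theta$, and Theorem 2 already gives the bound. Passing to a subsequence, we may assume that $t\le wk$. Then $k\to\infty$ and $\liminf wp^{1/4}>0$.

Whp $k\le|V|\le8k$. Given such a $V$, the following three properties hold whp.

1. $\|W_V\|\le C_1\eta$ for an absolute constant $C_1$. This is (A.5) with $x=k$.

2. *Every $k$-subset $S$ of $V$ has a sign vector $\xi$ with $-\xi'W_S\xi\ge10wk$.* The entries $W_{ij}$, $i<j$, are pairwise independent, and $\sqrt nW_{ij}$ has a bounded density. Choose an absolute constant $c_2$ with $P(|W_{ij}|\le c_2/\sqrt n)\le1/512$. By Chebyshev's inequality, whp at most $k^2/4$ ordered pairs in $V$ have such small entries. Every $S$ then satisfies $\sum_{i,j\in S}W_{ij}^2\ge c_2^2k\eta^2/2$. Let $\xi$ be the signs of a $N(0,I-W_S/\|W_S\|)$ vector. Since $x\arcsin x\ge x^2$,
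$$\mathbb E_\xi(-\xi'W_S\xi)=\frac2\pi\sum_{i,j\in S}W_{ij}\arcsin\frac{W_{ij}}{\|W_S\|}\ge\frac{c_2^2k\eta}{\pi C_1}.$$
So we take $c_1=c_2^2/(10\pi C_1)$.

3. *For an absolute constant $c_3>0$, $\|W_U\|\le w$ whenever $U\subseteq V$ and $|U|\le c_3k$.* Apply (A.5), with $x=2c_3k\log(8e/c_3)$, to the at most $(8e/c_3)^{c_3k}$ subsets of size $\lfloor c_3k\rfloor$, and take $c_3$ small.

Let $\mathcal S$ be the family of $k$-sets $S$ that have these three properties with $S$ in place of $V$. This family depends only on $X$. Whp every $k$-subset of $V$ lies in $\mathcal S$. Also, whp $|V\cap J|\ge k$, uniformly in $|J|\ge p/2$. Thus condition (a) of Lemma 2 holds, given $X$, for designs in a set of probability tending to one.

Define $B_S$ by $1-2w\le\xi_jz_j\le1-w$. On this box, for $U\subseteq S$ with $|U|\le c_3k$,

$$G(U)\le|U|\{(1-w)^2/(1-w)-1\}=-w|U|.$$

Moreover $R_S^{-1}-(I-W_S)$ is positive semidefinite, and $|z_S'W_Sz_S-\xi'W_S\xi|\le4C_1\eta wk$. So, for small $\theta$,

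$$G(S)\ge-4wk+10wk-4C_1\eta wk\ge2wk .$$

We have $r(|U|)\le\log p+o(w|U|)$. On $\mathcal A_t$, (A.2) therefore shows that $\gamma\cup S$ is accepted. By (A.3), each of its submodels with at most $c_3k$ indices outside $\gamma$ is rejected. Lemma 2 gives $MEI\ge ck$.

**Upper bound.** Let $\mathcal A$ be the event that $\mathcal E$ and (A2) hold, $0<T\le t$, and every accepted model contains $\gamma$. On $\mathcal A$, let $\gamma\cup S$ be an LBM with $|S|=k$, and put $b=R_S^{-1}z_S$.

By (A.2), $G(S)\ge T-r(k)$, while $G(U)<T+r(k)$ for every proper subset $U$ of $S$. For $D\subseteq S$, setting the coefficients in $D$ to zero shows that

$$G(S)-G(S\setminus D)\le b_D'R_Db_D-|D|.$$

Take first $D=\{j:b_j^2<1\}$, and then a singleton. This gives

$$\sum_{j\in S}(1-b_j^2)_+\le2r(k)+k\|W_S\|,\qquad G(S)\le t+r(k)+\min_{j\in S}b_j^2-1. \tag{A.6}$$

Let $\Xi=\sum_j(b_j^2-1)$. The smallest eigenvalue $\lambda$ of $R_S$ is at least $\max(1/K,1-\|W_S\|)$. Hence

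$$\lambda\Xi-k\|W_S\|\le b'R_Sb-k=G(S)\le t+r(k)+\Xi/k .$$

For $k\ge2K$, it follows that $\Xi\le2K\{t+r(k)+k\|W_S\|\}$. Combining this with (A.6),

$$\sum_{j\in S}\big||b_j|-1\big|\le\sum_{j\in S}|b_j^2-1|\le6K\{t+r(k)+k\|W_S\|\}=:\varrho_S .$$

So $b$ lies in a union of $2^k$ balls in $\ell_1$, each of volume $(2\varrho_S)^k/k!$. Given $X$, the density of $b$ is at most $(\det R_S)^{1/2}$, which is at most one by Hadamard's inequality. Integrating (A.5) gives $(\mathbb E\|W_S\|^k)^{1/k}\le C\sqrt{k/n}$. Thus the expected number of such LBMs on $\mathcal A$ is at most

$$\binom pk\frac{\mathbb E(4\varrho_S)^k}{k!}\le\Big[\frac{Cp}{k^2}\big\{t+r(k)+k\sqrt{k/n}\big\}\Big]^k\le\Big[C\Big\{\Big(\frac{k_0}k\Big)^2+\Big(\frac{k_0}k\Big)^{1/2}\Big\}\Big]^k,$$

where $k_0=\sqrt{pt}+p^2/n$.

This is at most $2^{-k}$ for $k\ge C'k_0$, with $C'$ a large constant. For smaller $k$ it is at most $(Ck_0/k)^{2k}\le\exp(Ck_0)$. There are at most $(p+1)^{2K}$ sets with $k<2K$. By Markov's inequality, whp on $\mathcal A$ we have $MEI\le Ck_0$, and every LBM has $k\le C'k_0$.

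This proves the two-sided bound. The last statement follows by taking $\gamma=\gamma^*$ and using Lemma 1(b). ∎

When $X'X=I$, the upper bound argument applies with $W=0$ and $k_0=\sqrt{pt}$. We use this next.

### A.6. Proof of Theorem 4

Take $\gamma=\gamma^*$. The variables $y_j=z_j^2-1$, $j\notin\gamma^*$, are independent, and $G(S)=\sum_{j\in S}y_j$. Their common density is continuous at zero, with value $\phi(1)$, and is bounded on $[-1/2,\infty)$. Let $\theta$ be a constant multiple of $p^{1/4}$, and let $g$ be continuous with $g(x)=O(e^{-x/2})$. Chebyshev's inequality gives

$$\sum_{j:y_j>0}g(\theta y_j)=\frac{p\,\phi(1)}\theta\Big\{\int_0^\infty g(x)\,dx+o_P(1)\Big\}, \tag{A.7}$$

and the same holds with $-y_j$ in place of $y_j$. Both $\log(1+e^{-x})$ and $x/(1+e^x)$ integrate to $\pi^2/12$ over $(0,\infty)$.

Put $L(t)=\pi\{\phi(1)pt/3\}^{1/2}$ and $\theta_t=L(t)/(2t)$. Let $t$ be a constant multiple of $\sqrt p$. The number of sets of positive $y_j$ with sum at most $t$ is bounded by

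$$e^{\theta_tt}\prod_{j:y_j>0}(1+e^{-\theta_ty_j})=\exp\{(1+o_P(1))L(t)\}. \tag{A.8}$$

The same bound holds for sets of negative $y_j$ with absolute sum at most $t$. Fix $\varepsilon>0$, and work on $\mathcal E\cap\{t\le T\le(1+\varepsilon)t\}$.

*Upper bound.* By Section A.5, whp every LBM $\gamma^*\cup S$ has $|S|=O(p^{3/4})$, so $r(|S|)=o(\sqrt p)$. Also $\max_jy_j=O_P(\log p)$. By (A.6), the negative $y_j$ in $S$ have absolute sum at most $\varepsilon t$, and the positive ones have sum at most $(1+2\varepsilon)t$. Hence (A.8) gives

$$MEI\le L(t)\{\sqrt{1+2\varepsilon}+\sqrt\varepsilon+o_P(1)\}.$$

*Lower bound.* Let $\theta=\theta_{(1+2\varepsilon)t}$. Given the data, let $H$ contain each $j$ with $y_j>0$ independently, with probability $1/(1+e^{\theta y_j})$. By (A.7), $G(H)$ has conditional mean $(1+2\varepsilon+o_P(1))t$ and conditional variance $O_P(p^{1/4})$, and $|H|$ has conditional mean $O_P(p^{3/4})$. So whp, with conditional probability at least $1/2$,

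$$(1+3\varepsilon/2)t\le G(H)\le(1+3\varepsilon)t,\qquad|H|\le p^{4/5}. \tag{A.9}$$

Any one set satisfying (A.9) has conditional probability

$$e^{-\theta G(H)}\prod_{j:y_j>0}(1+e^{-\theta y_j})^{-1}\le\exp\{-(1+o_P(1))\,2\theta t\},$$

and $2\theta t=L(t)/\sqrt{1+2\varepsilon}$. Thus at least $\frac12\exp\{(1+o_P(1))2\theta t\}$ sets satisfy (A.9).

By (A.2), each such $H$ makes $\gamma^*\cup H$ accepted. This model then contains an LBM $\gamma^*\cup S$ with $G(S)\ge t-o(\sqrt p)$, so $G(H\setminus S)\le4\varepsilon t$. By (A.8), a given $S$ arises from at most $\exp\{(1+o_P(1))L(4\varepsilon t)\}$ sets $H$. Therefore

$$MEI\ge L(t)\{(1+2\varepsilon)^{-1/2}-2\sqrt\varepsilon+o_P(1)\}.$$

By Lemma 1(b), $T/\sqrt p$ converges in distribution to $\{2/(1-\kappa)\}^{1/2}(Z-\zeta_\alpha)$. Up to an arbitrarily small probability, finitely many events $\{t\le T\le(1+\varepsilon)t\}$ cover $\{T>0\}$. Whp on $\{T\le0\}$ we have $MEI=0$. Letting $\varepsilon\to0$ gives $MEI=L(T_+)+o_P(p^{3/4})$, and the theorem follows. ∎
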